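# One Path Is Enough: Percolation Determines What Deep Dropout Networks Can Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network cannot use its input when dropout leaves no path from the input to the output. Devlin and Sanders (2025) studied the probability $\theta$ that such a path exists, and showed that training stalls when $\theta$ is small. We ask the converse: is a path enough?

For ReLU networks, and for bias-free networks with a clipped ReLU, it is. As the width grows, the best dropout network explains a fraction $\theta+o(1)$ of the explainable variance, uniformly in the depth. The percolation threshold is attained, with its exact constant, even by networks with bounded parameters. From a suitable initialisation, order $1/\theta$ iterations of dropout training are necessary and sufficient. By contrast, activations with finitely many values fail strictly before the threshold. As a by-product, we determine the critical probability of dropconnect percolation.

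## I. Introduction

Dropout [2] and dropconnect [3] regularise a neural network by deleting random neurons or weights in each training iteration. They replace the risk of the network by the *dropout objective*, which is the average risk of its random subnetworks.

Devlin and Sanders [1] observed that in a deep network these subnetworks may contain no path from input to output. Write $W$ for the width, $L$ for the depth and $p$ for the deletion probability. Paths disappear at $L\approx p^{-W}$ under dropout, and at $L=\exp(\Theta(W^2))$ under dropconnect.

A path is necessary for prediction, but there are good reasons to doubt that it suffices. In linear networks, dropout noise already overwhelms the signal when $L\gg W$ [10]. At the percolation threshold, the signal must pass layers in which a single neuron survives. Moreover, the usual protection against failures gives each feature its own group of neurons, and such a group is wiped out exponentially sooner than a whole layer.

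We show that a path nevertheless suffices:

- Section IV expresses the optimal dropout objective through the crossing probability (Theorem 4). Bounded parameters attain the same threshold (Theorem 5), whereas quantised activations do not (Proposition 7).
- Section V shows that the time scale $1/\theta$, which appears in [1] as a lower bound, can be achieved at every large depth (Theorem 8).

All proofs are given in the appendices.

These results describe what is possible. Our networks and initialisations are constructed by hand, and we make no claim about random initialisation.

### A. Previews of the results

Take a wide ReLU network under dropout with $p=1/2$. At depth $L=2^W$ a path exists with probability about $1/e$. Theorem 4 states that the best network then explains a fraction $1/e+o(1)$ of the variance explained by the Bayes predictor, whatever the data distribution.

At depth $L=2^{0.99W}$, Theorem 5 gives networks that come arbitrarily close to the Bayes risk. Their weights after the first layer are of order $1/W$, and their biases are of order one. By Theorem 8, such a network can be trained in a bounded number of iterations. Networks with step activations already lose universality at $L=2^{0.51W}$.

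## II. Preliminaries

Fix $p\in(0,1)$ and put $q=1-p$. Fix also a random pair $(X,Y)\in[0,1]^d\times\mathbb R$ with $\mathbb E Y=0$ and $\mathbb EY^2<\infty$. Define

$$m(X)=\mathbb E[Y\mid X],\qquad R_*=\mathbb E(Y-m(X))^2,\qquad R_0=\mathbb EY^2 .$$

Thus $R_*$ is the Bayes risk, and $R_0$ is the least risk of a predictor that ignores its input. Constants may depend on $p$ and on the law of $(X,Y)$. All limits are as $W\to\infty$.

### A. Deep learning

A network has $d$ inputs, $L$ hidden layers of width $W$, and one linear output:

$$y^0=x,\qquad y^\ell=\sigma(A_\ell y^{\ell-1}+b_\ell)\quad(1\le \ell\le L),\qquad F(x,w)=A_{L+1}y^L .$$

Here $w$ collects all weights and biases.

**Definition 1 (Network classes).** A *ReLU network* has $\sigma(z)=z_+=\max(z,0)$. A *clipped network* has $\sigma(z)=\min(z_+,1)$ and no biases. For clipped networks we assume that the first coordinate of $X$ equals $1$.

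Clipped networks belong to the bias-free class for which [1] proves a breakdown of dropout.

**Definition 2 (Bounded parameters).** A parameter vector is *$B$-bounded* if its nonzero biases and nonzero first-layer weights have modulus in $[1/B,B]$, and its other nonzero weights have modulus in $[1/(BW),B/W]$.

The lower bounds prevent a construction from exploiting very small numbers.

### B. Dropout

Each $A_\ell$ is multiplied entrywise by a $\{0,1\}$-valued filter $f^\ell$. The filters are independent of each other and of the data. Biases are not filtered. We consider two models, labelled by an exponent $\kappa$.

- *Original dropout, or the site model ($\kappa=1$).* The filter $f^1$ consists of ones. For $\ell\ge2$, all rows of $f^\ell$ equal one vector of independent Bernoulli($q$) variables.
- *Dropconnect, or the bond model ($\kappa=2$).* All filter entries are independent Bernoulli($q$) variables.

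After training one uses the *prediction network*, in which each filter is replaced by its mean. The dropout objective and the prediction risk are

$$D(w)=\mathbb E\big(F(X,f\odot w)-Y\big)^2,\qquad R(w)=\mathbb E\big(F(X,\mathbb E[f]\odot w)-Y\big)^2 .$$

*Dropout SGD* with step size $\alpha$ is the recursion

$$w_{t+1}=w_t-\alpha\,\nabla_w\big(F(X_t,f_t\odot w)-Y_t\big)^2\Big|_{w=w_t},$$

with fresh data and filters in each iteration. It acts on all parameters. Gradients are computed by backpropagation, with $\sigma'=0$ at the kinks. *Modified dropout SGD*, proposed in [1] for networks with biases, makes no update when the filters leave no path. Such iterations still count towards the training time.

### C. Percolation theory

Let $E$ be the event that a directed path of retained edges joins the input to the output, and let $\theta=\mathbb P(E)$. Following [1], let $D_{\rm path}$ be the dropout objective conditioned on $E$.

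In the site model, $\theta=(1-p^W)^L$. In the bond model, $\theta\le(1-p^{W^2})^{L-1}$. The model of [1] has $W$ inputs and $W$ outputs, which changes $\theta$ only by a factor $1+o(1)$, uniformly in $L\ge12$ (Lemma 9).

## III. Related literature

### A. Percolation and fault tolerance

The closest work is [1]. For $W^\kappa/\log L\to c$, it finds the critical probability $p_c=e^{-1/c}$ in the site model, and shows that $p_c\in[e^{-4/c},e^{-1/c}]$ in the bond model. Yao [6, Theorem B.1] derives lower bounds on network size from cut sets. Both papers use connectivity as a necessary condition.

Repeatedly restoring a redundantly stored signal is an idea of von Neumann [7]. Width logarithmic in the depth is known to suffice for broadcasting a bit through suitable noisy layered graphs [8]. An analogous result holds for relays with arbitrary processing [9]. In our setting the processing is restricted to one layer of neurons per round of deletions, and we seek the exact threshold.

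### B. Approximation under dropout

Foong et al. [4] and Manita et al. [5] prove universal approximation theorems for dropout networks. Yao [6] obtains nearly optimal Sobolev rates at constant depth. These results do not say how deep a network of given width can be. The first and last layers of our construction use the replication and averaging technique of [5].

Mianjy and Arora [10] solve the linear case. For one output and original dropout, their results imply that the optimal network explains a fraction $(1+p/(qW))^{-L}$ of the linearly explainable variance.

### C. Convergence of dropout

Senen-Cerda and Sanders [13] prove convergence of dropout algorithms for a fixed architecture. Mean-field studies describe how dropout limits signal propagation under random weights [11, 12]. The main training result of [1] assumes uniformly bounded expected gradient norms and no update without a path. It bounds the expected displacement of the parameters by a constant times $\theta\sum_t\alpha_t$, and it gives no sufficient training time.

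## IV. Percolation Determines the Dropout Objective

We start from the obstruction identified in [1], written as a bound on the objective.

**Proposition 3.** For any activation function and any $w$,

$$D_{\rm path}(w)\ge R_*,\qquad D(w)\ge\theta R_*+(1-\theta)R_0 .$$

### A. Unrestricted parameters

Both bounds are asymptotically attained.

**Theorem 4.** For both network classes and both filter models, uniformly in $L\ge12$,

$$\inf_wD_{\rm path}(w)=R_*+o(1),\qquad \inf_wD(w)=\theta R_*+(1-\theta)R_0+o(1).$$

For clipped networks, the second error term is $o(\theta)$.

No relation between $L$ and $W$ is assumed, so the theorem covers the critical window and both phases.

The proof stores the input in the *order of magnitude* of the activations. An encoder decides in which of $K$ cells the input lies, and emits a signal of size proportional to $M^k$ for cell $k$. Each later neuron adds up what it receives. If a path survives, the filters distort the signal by a factor of at most about $W^L$. For larger $M$, a decoder can therefore recover $k$.

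### B. Bounded parameters

At critical depth, this construction uses numbers whose ratio is doubly exponential in $W$. The threshold itself does not rely on such numbers.

**Theorem 5.** Let $\varepsilon,\eta\in(0,1)$. For both network classes and both filter models, there exist $B$ and $W_0$ with the following property. If $W\ge W_0$ and

$$12\le L\le p^{-(1-\eta)W^\kappa},\tag{1}$$

then some $B$-bounded $w$ satisfies $D(w)\le R_*+\varepsilon$ and $R(w)\le R_*+\varepsilon$.

If instead $L\ge p^{-(1+\eta)W^\kappa}$, then $\inf_wD(w)\to R_0$.

Here $M$ is a constant, so the magnitude must be kept from drifting. A small fraction of each layer pushes it towards the level $M^k$ to which it is close. These helper neurons fail exponentially more often than the network disconnects. We therefore let them change the magnitude only by a bounded factor at a time. Many failures in quick succession are then needed to change $k$.

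Theorem 5 also closes the gap left in [1] for bond percolation.

**Corollary 6.** Under (1), $\theta\to1$ uniformly in $L$. Consequently, if $W^\kappa/\log L\to c\in(0,\infty)$, then $\theta\to1$ for $p<e^{-1/c}$ and $\theta\to0$ for $p>e^{-1/c}$. In particular, $p_c=e^{-1/c}$ in the bond model.

### C. When a path is not enough

Nonlinearity alone does not guarantee that the threshold is attained.

**Proposition 7.** Suppose that $\sigma$ takes at most $\nu$ values, where $\nu\ge2$, and that the law of $m(X)$ has infinite support. Let $\eta>0$. If $L\ge p^{-(1-1/\nu+\eta)W^\kappa}$, then

$$\liminf_{W\to\infty}\ \inf_wD(w)>R_* .$$

Under original dropout, universal approximation with step activations thus requires asymptotically at least twice the width that percolation requires.

## V. The Training Time of Dropout

We next show that the networks above can be trained as soon as the filters have supplied a bounded number of crossings.

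**Theorem 8.** Train clipped networks with dropout SGD, or ReLU networks with modified dropout SGD, under either filter model.

1. For any $w_0$ with zero output weights and any step size, $\mathbb P(R(w_T)=R_0)\ge1-T\theta$.
2. For each $\varepsilon\in(0,1)$ there exist $a,\tau,W_0,L_0$ with the following property. For all $W\ge W_0$ and $L\ge L_0$, some $w_0$ with zero output weights satisfies
$$\mathbb P\big(R(w_T)\le R_*+\varepsilon\big)\ge1-\varepsilon\qquad\text{for }\alpha=a/W,\quad T=\lceil\tau/\theta\rceil .$$
3. Under (1), the initialisation in part 2 can be taken $B$-bounded, with $B$ and $W_0$ depending on $\varepsilon$ and $\eta$. In that case $T\le2\tau+1$, and the conclusion holds for unmodified dropout SGD in both classes.

Part 1 is the mechanism behind the breakdown in [1]. Parts 2 and 3 show that its time scale is sharp.

### A. Discussion

*Depth enters only through $\theta$.* The constants $a$ and $\tau$ depend on neither $L$ nor $W$. Any stronger general lower bound on the training time must therefore restrict the initialisation.

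*The initialisation does not contain the answer.* It computes the zero function and depends on the data distribution only through a grid and a few constants. For example, the same $w_0$ works for $(X,Y)$ and $(X,-Y)$. It does supply the features: the hidden parameters barely move, and learning takes place in the output layer.

*The constants are large.* The grid may need exponentially many cells in $d$. We have not tried to optimise $B$ or $W_0$.

## VI. Conclusion

For ReLU and clipped networks, disconnection is asymptotically the only obstacle that depth places in the way of the dropout objective. The crossing probability determines the optimal objective, the threshold for approximation with bounded parameters, and the best possible order of the training time.

Two cases are not covered. Our code uses absolute magnitudes, so it does not apply to bias-free ReLU networks, which are positively homogeneous. We also give no training guarantee for unmodified dropout with biases when $\theta\to0$.

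## Appendix A: Auxiliary lemmas

Our networks consist of an *encoder* in layers $1,2,3$, a *channel* in layers $4,\dots,L'$, and a *decoder* in layers $L'+1,\dots,L$. The decoder depth $r=L-L'$ is a constant, and $L'\ge8$. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly in the depths and inputs under consideration.

### 1. Two percolation estimates

Let $E_{\rm mid}$ be the event that a retained path joins layer $4$ to layer $L'-2$. Call $f^\ell$ *outer* if $\ell\le4$ or $\ell\ge L'-1$. An *outer event* is one determined by the outer filters. It is independent of $E_{\rm mid}$.

**Lemma 9.**

1. $\theta=(1-o(1))\mathbb P(E_{\rm mid})$. This also holds with $W$ inputs and $W$ outputs.
2. An outer event that holds w.h.p. also holds w.h.p. given $E$.
3. Given $E$, w.h.p. every neuron of layer $L'+1$ is reached from layer $4$.

*Proof.* Let $E_{\rm out}$ be the outer event on which:

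- $f^2f^1$ has no zero row;
- no outer $f^\ell$ with $\ell\ge3$ has a zero row;
- in the bond model, $f^{L'}f^{L'-1}$ has no zero entry.

Each entry of these two products vanishes with probability at most $(1-q^2)^W$, and each row of a filter $f^\ell$ with $\ell\ge3$ vanishes with probability $p^W$. So $E_{\rm out}$ holds w.h.p.

On $E_{\rm out}$, all of layer $4$ is reached from the input. On $E_{\rm mid}\cap E_{\rm out}$, all neurons from layer $L'$ onwards are reached from layer $4$. In the site model, this uses that the rows of a filter are equal, so that all of layer $L'-2$ is reached once one of its neurons is.

Thus $E_{\rm mid}\cap E_{\rm out}\subset E\subset E_{\rm mid}$, which gives part 1. For an outer event $G$, we obtain $\mathbb P(G^c\mid E)\le\mathbb P(G^c)\mathbb P(E_{\rm mid})/\theta$, which gives part 2. Part 3 follows by taking $G=E_{\rm out}$. ∎

The next lemma shows that a thick crossing is almost as hard to destroy as a single path.

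**Lemma 10.** For each $\gamma\in(0,1/4)$ there is a $\delta\in(0,1/2)$ with the following property. Fix $I\in\mathbb N$, and mark $n$ neurons in each of $I+1$ consecutive hidden layers. Let $S_0$ consist of at least $(1-\gamma)n$ marked neurons in the first of these layers. Let $S_{i+1}$ be the set of marked neurons in the next layer with at least $\delta n$ retained edges from $S_i$. Then, for large $n$,

$$\mathbb P\Big(\min_{i\le I}|S_i|<\gamma n\Big)\le p^{(1-4\gamma)n^\kappa}.$$

*Proof.* Let $H$ be the binary entropy in nats. Choose $\delta$ such that $e^{H(\delta)}p^{-\delta}\le p^{-\gamma^2}$. For $\gamma n\le N\le n$,

$$\mathbb P(\mathrm{Bin}(N,q)<\delta n)\le e^{nH(\delta)}p^{N-\delta n}\le p^{(1-\gamma)N}.$$

In the site model, $S_{i+1}$ contains all marked neurons or none. The probability in question is then at most $Ip^{(1-\gamma)^2n}$.

In the bond model, neurons join $S_{i+1}$ independently given $S_i$. If $|S_i|=N\ge\gamma n$, then $S_{i+1}$ equals a specified set of size $N'$ with probability at most

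$$p^{(1-\gamma)N(n-N')}\le p^{(1-\gamma)n(N-N')}.$$

The exponents on the right telescope. Hence a specified sequence of sets, stopped when its size first falls below $\gamma n$, has probability at most $p^{(1-\gamma)(1-2\gamma)n^2}\le p^{(1-3\gamma)n^2}$. There are at most $I2^{nI}$ such sequences. ∎

### 2. The encoder and the decoder

*Groups.* A *group* is a set of neurons in one layer with identical parameters. Unless stated otherwise, a layer with $j$ groups gives each of them $\lfloor W/j\rfloor$ neurons. Unused neurons have zero bias and zero incoming and outgoing weights.

A neuron $j$ in layer $\ell$ *reads* a group $\mathsf G$ of layer $\ell-1$ through

$$\langle\mathsf G\rangle=\frac1{q|\mathsf G|}\sum_{i\in\mathsf G}f^\ell_{ji}\,y^{\ell-1}_i .$$

We specify pre-activations as affine functions of such readings. Suppose that the activations in $\mathsf G$ lie in $[0,z]$ and have mean $\bar y$. Conditionally on the earlier filters, Hoeffding's inequality gives

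$$\mathbb P\big(|\langle\mathsf G\rangle-\bar y|>t\big)\le2\exp\big(-2q^2t^2|\mathsf G|/z^2\big).\tag{2}$$

In the prediction network, $\langle\mathsf G\rangle=\bar y$.

*Cells and boxes.* Partition $[0,1]^d$ into equal half-open dyadic cubes, closed at the upper boundary of $[0,1]^d$. Let $P_1,\dots,P_K$ be those with $\pi_k=\mathbb P(X\in P_k)>0$. Put

$$m_k=\mathbb E[Y\mid X\in P_k],\qquad R_P=\sum_k\mathbb E\big[(Y-m_k)^2;X\in P_k\big].$$

By martingale convergence, $R_P\to R_*$ as the partition is refined.

Choose closed boxes $Q_k=\prod_i[l_{ki},l'_{ki}]\subset P_k$, and let $Q$ be their union. For a fixed partition, $\mathbb P(X\notin Q)$ can be made arbitrarily small. Let $\Delta>0$ be a lower bound on the $\ell^1$ distances between the boxes.

*The encoder.* Layer 1 has a group $\mathsf X_i$ for each coordinate, joined to $x_i$ with weight one. Write $\hat x_i=\langle\mathsf X_i\rangle/q_1$, where $q_1=1$ in the site model and $q_1=q$ in the bond model.

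Layer 2 has groups computing $\sigma(l_{ki}-\hat x_i)$ and $\sigma(\hat x_i-l'_{ki})$. Layer 3 has groups $\mathsf E_k$ computing $\sigma(1-2\Sigma_k/\Delta)$, where $\Sigma_k$ is the sum of the readings of the $2d$ groups with index $k$.

In clipped networks, the constant $1$ is supplied by $\hat x_1$ in layer 2. In layer 3 it is supplied by an extra group of layer 2 that computes $\sigma(\hat x_1)$.

*The decoder.* Each channel layer will contain a group $\mathsf C$ of *carriers*, and the channel will come with thresholds $0<h_1<\dots<h_{K+1}$. The channel *delivers $k$* if every neuron of layer $L'+1$ reads

$$\langle\mathsf C\rangle\in[h_k,\,h_{k+1}/100].$$

Each decoder layer has groups indexed by $j=1,\dots,K$. Those in layer $L$ are called $\mathsf O_j$.

- For clipped networks, $r=2$. First, $\mathsf T_j$ computes $\sigma(\langle\mathsf C\rangle/h_j)$. Then $\mathsf O_j$ computes $\sigma(4\langle\mathsf T_j\rangle-4\langle\mathsf T_{j+1}\rangle-2\langle\mathsf T_1\rangle)$, with $\langle\mathsf T_{K+1}\rangle:=0$.
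- For ReLU networks, $r\ge4$ is even. First, $\mathsf T_j$ computes $\sigma(1-\langle\mathsf C\rangle/h_j)$. The next layer computes $\sigma(\langle\mathsf T_{j+1}\rangle-\langle\mathsf T_j\rangle-\frac12)$, with $\langle\mathsf T_{K+1}\rangle:=1$. Then come $r-2$ *negation layers*, in which group $j$ computes $\sigma(1-4\langle\mathsf G\rangle)$ for the preceding group $\mathsf G$ of index $j$.

In both cases, the activations in layer $L$ lie in $[0,1]$ for all inputs and filters.

**Lemma 11.**

1. Let $x\in Q_k$. On an outer event that holds w.h.p., every neuron in layer 4 reads $\langle\mathsf E_k\rangle=1+o(1)$ and $\langle\mathsf E_j\rangle=0$ for $j\ne k$.
2. There is an outer event, holding w.h.p., on which the following implications hold. If the carriers in layer $L'$ vanish, then so does layer $L$. If the channel delivers $k$, then layer $L$ equals $1$ on $\mathsf O_k$ and $0$ elsewhere.
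3. In the latter case, the groups of layer $L$ of a clipped network have pre-activations of modulus at least $1.9$. In a ReLU network, the groups of layers $L'+2,\dots,L$ have pre-activations of modulus at least $0.4$. Their sign is constant on each group and is reversed by each negation layer.

The same conclusions hold for the prediction network.

*Proof.* By (2) and a union bound, w.h.p. all readings in layers 2, 3 and 4 are within $W^{-1/3}$ of the corresponding group means. Likewise, the mean of $\mathsf X_i$ is $q_1x_i+o(1)$. Since $\sigma$ is Lipschitz, the pre-activations of $\mathsf E_j$ then equal $1-2\operatorname{dist}_1(x,Q_j)/\Delta+o(1)$. This is $1+o(1)$ for $j=k$, and at most $-1+o(1)$ otherwise. Part 1 follows.

For parts 2 and 3, use the event that every neuron in layers $L'+2,\dots,L+1$ retains a fraction $q\pm W^{-1/3}$ of its edges from each group. Suppose that $k$ is delivered.

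In a clipped network, $\mathsf T_j$ equals $1$ for $j\le k$ and is at most $0.01$ for $j>k$. So $\mathsf O_j$ has pre-activations at least $1.9$ for $j=k$, and at most $-1.9$ otherwise.

In a ReLU network, $\mathsf T_j$ equals $0$ for $j\le k$ and lies in $[0.99,1]$ for $j>k$. The next pre-activations are at least $0.48$ for $j=k$, and at most $-0.48$ otherwise. A negation layer has pre-activation $1$ after an inactive group, and at most $-0.9$ after an active one. The number of negation layers is even and positive, so the claim follows.

If the carriers vanish, then layer $L'+2$ vanishes in both classes, and hence so does layer $L$. In the prediction network, the same computations apply without error terms. ∎

### 3. The summing channel

In this channel, all $W$ neurons are carriers. Put $M=300W^L/q$ and $h_k=M^{k-K-1}$. Layer 4 has pre-activation $\sum_k2Wh_k\langle\mathsf E_k\rangle$. Layers $5,\dots,L'$ have all weights equal to one and no biases.

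**Lemma 12.** Let $x\in Q_k$. Given $E$, the summing channel delivers $k$ w.h.p. For large $W$, it also delivers $k$ in the prediction network.

*Proof.* By Lemmas 9 and 11, we may assume that layer 4 takes values in $[Wh_k,3Wh_k]$, and that all of layer $L'+1$ is reached from it.

By induction, a carrier that is reached from layer 4 has its value in $[Wh_k,3W^Lh_k]$, and every other carrier vanishes. These values are below $1$, so no clipping occurs. Every reading in layer $L'+1$ thus lies in $[h_k,3W^Lh_k/q]=[h_k,h_{k+1}/100]$.

In the prediction network, the reading is $2Wh_k(qW)^{L'-4}$. This lies in the same interval once $qW\ge1$. ∎

### 4. The restoring channel

Let $\gamma=\eta/7$. Each layer has $n=\lceil(1-\gamma)W\rceil$ carriers, and every other group has $\lfloor(W-n)/(2K)\rfloor$ neurons. For a constant $M\ge20$ to be chosen below, put

$$\mu_k=M^{4(k-K-1)},\qquad a_k=\mu_k/M^2,\qquad h_k=\mu_k/M .$$

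The carriers of layer 4 have pre-activation $\sum_k2\mu_k\langle\mathsf E_k\rangle$. At most two layers follow in which the carriers compute $\langle\mathsf C\rangle$, so that the rest of the channel divides into *blocks* of three layers:

| Layer of the block | Carriers compute | Other groups |
|---|---|---|
| first | $\langle\mathsf C\rangle$ | $\mathsf U_j$ computes $u_j(\langle\mathsf C\rangle)$ and $\mathsf V_j$ computes $v_j(\langle\mathsf C\rangle)$, for $j\le K$ |
| second | $\langle\mathsf C\rangle$ | $\mathsf H$ computes $\big(\sum_j(\langle\mathsf U_j\rangle-\langle\mathsf V_j\rangle)\big)_+$ |
| third | $\frac12\langle\mathsf C\rangle+\langle\mathsf H\rangle$ | none |

For ReLU networks, take $u_j(s)=(s-a_j)_+$ and $v_j(s)=(s-\mu_j)_+$.

For clipped networks, take $u_j(s)=\mu_j\sigma(s/\mu_j)$ and $v_j(s)=a_j\sigma(s/a_j)$, and absorb the prefactors in the outgoing weights. We first ignore the clipping of $\mathsf C$ and $\mathsf H$, and check at the end that w.h.p. it never acts.

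In both cases, $u_j$ and $v_j$ are 1-Lipschitz and take values in $[0,s]$ at $s\ge0$. Without noise, a block maps the carrier value $s$ to

$$\varphi(s)=\frac s2+\sum_{j=1}^K\big(\min(s,\mu_j)-a_j\big)_+ .$$

**Lemma 13.** There is an $M$, depending only on $p$, $K$ and $\eta$, with the following property. Under (1), for $x\in Q_k$, the restoring channel delivers $k$ w.h.p. It also delivers $k$ in the prediction network.

*Proof.* The *state* is the vector of carrier values between two blocks, and $s$ denotes its mean. Put $\Lambda=(K+1)/q^3$. For all filters, the following two facts hold.

- (a) Every value in a block is at most $\Lambda s$, where $s$ is the mean of the incoming state. Indeed, a reading never exceeds $1/q$ times the group mean.
- (b) Every carrier is at least half its reading of the preceding carriers.

Call a block *accurate* if its outgoing state $y'$ satisfies

$$\frac1n\sum_i|y'_i-\varphi(s)|\le\frac{\gamma s}8 .$$

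Call a state *regular* if $s>0$, all entries are at most $3\Lambda s$, and at least $(1-\gamma)n$ entries are at least $s/2$.

An accurate block with $s>0$ produces a regular state. To see this, note that $\varphi(s)\ge s/2$, so the new mean $s'$ satisfies $s/3\le s'\le\frac32\varphi(s)$. Fact (a) gives the upper bound on the entries. An entry below $s'/2$ differs from $\varphi(s)$ by at least $s/8$, so there are at most $\gamma n$ such entries.

No constant in Steps 1 and 2 depends on $M$.

*Step 1: blocks are accurate when the state is spread out.* We claim that for each $\rho\ge\Lambda$ there is a $c_1>0$ such that, for large $W$,

$$\mathbb P(\text{the block is not accurate}\mid\text{past})\le e^{-c_1W^\kappa}\tag{3}$$

whenever $s>0$ and all entries of the incoming state are at most $\rho s$.

Put $\zeta=\gamma/(8(8K+5))$. Consider a group $\mathsf G$ and a group $\mathsf G'$ of the block that reads it. By (a) and (2), a given reading differs from the mean of $\mathsf G$ by more than $\zeta s$ with probability at most $2e^{-c_2W}$. It never differs by more than $\rho s/q$.

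In the site model, all readings by $\mathsf G'$ coincide. In the bond model they are conditionally independent. The probability that more than a fraction $\zeta q/\rho$ of them deviate by more than $\zeta s$ is then at most $2^W(2e^{-c_2W})^{c_3W}$. Here $c_2$ and $c_3$ are positive constants.

In both models, the average absolute reading error over $\mathsf G'$ is therefore at most $2\zeta s$, except with probability $e^{-\Omega(W^\kappa)}$. Suppose that this holds for each of the boundedly many pairs $(\mathsf G,\mathsf G')$. By the Lipschitz property, the average absolute deviation from the noiseless value is at most:

- $2\zeta s$ for each group of the first layer;
- $4\zeta s$ for the carriers of the second layer, and $8K\zeta s$ for $\mathsf H$;
- $(8K+5)\zeta s=\gamma s/8$ for the carriers of the third layer.

This proves (3).

*Step 2: regularity is quickly regained.* Take $\delta$ from Lemma 10, and set

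$$\lambda=\frac\gamma2\Big(\frac\delta2\Big)^3,\qquad \rho=\frac{\Lambda^2}{\lambda^2}\ge3\Lambda .$$

Take $c_1$ from Step 1. Choose an integer $g$ with $c_1g>1+\log(1/p)$, and put $J=(2g+1)\log(\Lambda/\lambda)$.

For the analysis, continue the sequence of blocks indefinitely. An *excursion* starts from a regular state and ends with the next accurate block. Let $s_0$ be its initial mean, and let $s_t$ be the mean $t$ blocks later. The excursion is *long* if it has more than one block, and *short* otherwise. It *fails* if it has more than $2g+1$ blocks, or if $|\log(s_t/s_0)|>J$ at some time during it. We claim that

$$\mathbb P(\text{long}\mid\text{past})\le e^{-c_1W^\kappa},\qquad\mathbb P(\text{fails}\mid\text{past})\le2p^{(1-4\gamma)n^\kappa}.\tag{4}$$

The first bound is (3). For the second, apply Lemma 10 with $I=3(2g+1)$, taking for $S_0$ the carriers of value at least $s_0/2$. By (b), each carrier in $S_i$ has value at least $(s_0/2)(\delta/2)^i$. Together with (a), this shows that

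$$\lambda^t\le s_t/s_0\le\Lambda^t\qquad(1\le t\le2g+1),\tag{5}$$

except with probability $p^{(1-4\gamma)n^\kappa}$.

Call $t\in\{1,\dots,2g\}$ *gentle* if $s_t\ge(\lambda^2/\Lambda)s_{t-1}>0$. Under (5), at least $g$ indices are gentle. Indeed, if $j>g$ indices were not, then

$$s_{2g}/s_0\le(\lambda^2/\Lambda)^j\Lambda^{2g-j}<\lambda^{2g},$$

contradicting (5).

At a gentle index $t$, all entries of the state are at most $\Lambda s_{t-1}\le\rho s_t$. Hence (3) applies to block $t+1$. By successive conditioning and a union bound, the probability that $g$ gentle indices are all followed by inaccurate blocks is at most $4^ge^{-c_1gW^\kappa}\le p^{W^\kappa}$, for large $W$. This proves (4).

*Step 3: accurate blocks restore the magnitude.* Now fix $M=\max(20,\Lambda,8e^{2gJ})$. Let $Z$ be the distance from $\log(s/\mu_k)$ to the interval $[0,\log4]$. If $Z\le2gJ$, then

$$2\mu_k/M\le s\le M\mu_k/2.\tag{6}$$

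In this range, the terms of $\varphi$ with $j>k$ vanish, and those with $j<k$ sum to at most $\mu_{k-1}\le a_k$. Since $a_k\le s/M$ and $\gamma/8\le1/20$, an accurate block gives

$$|s'-s/2-\min(s,\mu_k)|\le s/10 .$$

There are three cases:

- if $s\le\mu_k$, then $1.4s\le s'\le1.6s$;
- if $\mu_k\le s\le4\mu_k$, then $\mu_k\le s'\le4\mu_k$;
- if $s\ge4\mu_k$, then $\mu_k\le s'\le0.85s$.

In each case, the new distance satisfies

$$Z'\le(Z-1/10)_+ .\tag{7}$$

*Step 4: the magnitude stays near its level.* By Lemma 11 and (2), w.h.p. all carriers equal $(2+o(1))\mu_k$ before the first block. This state is regular and has $Z=0$.

Group the successive excursions into windows of $N=\lceil g(1+10J)\rceil$ excursions, stopping at a failure. By (4), the probability that one of the first $L$ windows contains a failure, or at least $g$ long excursions, is at most

$$L\big(2Np^{(1-4\gamma)n^\kappa}+2^Ne^{-c_1gW^\kappa}\big)=O\big(Lp^{(1-6\gamma)W^\kappa}\big)=O\big(p^{\gamma W^\kappa}\big).$$

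Here we used $n^\kappa\ge(1-2\gamma)W^\kappa$ and (1). Assume that neither event occurs.

Suppose that a window starts with $Z\le gJ$. A long excursion raises $Z$ by at most $J$, also at its intermediate states. By (7), a short excursion does not raise $Z$ while $Z\le2gJ$. Inductively, $Z\le2gJ$ throughout the window.

The window also ends with $Z\le gJ$. If some short excursion ends at $Z=0$, this holds because fewer than $g$ long ones follow it. Otherwise, each of at least $N-g\ge10gJ$ short excursions lowers $Z$ by at least $1/10$, which offsets all the increases.

Thus (6) holds for every state in the channel. By (a), all values of $\mathsf C$ and $\mathsf H$ are at most $\Lambda M\mu_K\le1$, so clipping never acts on them.

Finally, w.h.p. the state in layer $L'$ satisfies (6) and has entries at most $\Lambda M^2s$. By (2), w.h.p. all readings in layer $L'+1$ then lie in

$$[s/2,2s]\subset[\mu_k/M,M\mu_k]\subset[h_k,h_{k+1}/100].$$

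In the prediction network every block is accurate, so $Z$ remains zero. ∎

## Appendix B: Remaining proofs

**Proof of Proposition 3.** Condition on the filters. The filtered network is then a fixed function of $X$, so its risk is at least $R_*$. By induction over the layers, a neuron that is not reached from the input does not depend on the input, as shown in [1]. Off $E$ the function is therefore constant, and its risk is at least $R_0$. ∎

**Proof of Theorem 4.** Let $\varepsilon>0$, and choose cells with $R_P\le R_*+\varepsilon$. Put $F_{\max}=\sum_k|m_k|/q$, and choose boxes such that

$$\mathbb E\big[(F_{\max}+|Y|)^2;X\notin Q\big]\le\varepsilon .$$

Use the encoder, the summing channel, and the decoder with $r=2$ or $r=4$. Let the output be $\sum_km_k\langle\mathsf O_k\rangle$. Its modulus never exceeds $F_{\max}$.

Let $x\in Q_k$. By Lemmas 9, 11 and 12, given $E$, the output is $m_k+o(1)$ w.h.p. Hence

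$$D_{\rm path}(w)\le R_P+\varepsilon+o(1)\le R_*+2\varepsilon+o(1).$$

Off $E_{\rm mid}$, the carriers in layer $L'$ vanish for every input. The output then vanishes on the event of Lemma 11(2). Also, $\mathbb P(E_{\rm mid}\setminus E)=o(1)$ by Lemma 9. Therefore

$$D(w)\le\theta D_{\rm path}(w)+(1-\theta)R_0+o(1).$$

For clipped networks the output always vanishes off $E$, so that $D=\theta D_{\rm path}+(1-\theta)R_0$ exactly. All estimates are uniform in $L\ge12$. Since $\varepsilon$ is arbitrary, Proposition 3 completes the proof. ∎

**Proof of Theorem 5.** Repeat the preceding construction with $\varepsilon/3$ in place of $\varepsilon$, and with the restoring channel. By Lemmas 11 and 13, the output on $Q_k$ is $m_k+o(1)$ w.h.p. In the prediction network it is exactly $m_k$. So $D(w)$ and $R(w)$ are at most $R_*+2\varepsilon/3+o(1)$.

The biases, the first-layer weights and the coefficients of the readings belong to a finite set that depends on neither $W$ nor $L$. Every group has size of order $W$. Hence $w$ is $B$-bounded for a constant $B$.

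For the converse, $\theta\le\exp(-(L-1)p^{W^\kappa})\to0$. Apply Proposition 3, and note that $D(0)=R_0$. ∎

**Proof of Corollary 6.** The crossing probability does not depend on the law of the data, so we may choose a law with $R_*<R_0$. For ReLU networks, Proposition 3 and Theorem 5 give $(1-\theta)(R_0-R_*)\le\varepsilon$ under (1), for each $\varepsilon$ and all large $W$. Thus $\theta\to1$.

Now let $W^\kappa/\log L\to c$. If $p<e^{-1/c}$, then (1) eventually holds for some $\eta>0$. If $p>e^{-1/c}$, then $Lp^{W^\kappa}\to\infty$, and so $\theta\to0$. ∎

**Proof of Proposition 7.** We use Plotkin's averaging argument [14]. Put $\beta=1-1/\nu+\eta/2$, and fix $K\ge2$ with $(1-1/\nu)K/(K-1)\le\beta$. Run $K$ inputs $x_1,\dots,x_K$ through the network with the same filters.

At any hidden neuron, at most $(1-1/\nu)K^2/2$ of the $\binom K2$ pairs of inputs have different activations. In each hidden layer, some pair therefore differs in at most $\beta W$ neurons.

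With conditional probability at least $p^{\beta W^\kappa}$, the next filter deletes all edges leaving those neurons. The two inputs then have the same output. So two of the $K$ outputs coincide with probability at least $1-\exp(-Lp^{\beta W^\kappa})=1-o(1)$, uniformly in $w$ and in the inputs. On that event,

$$\sum_{i=1}^K\big(F(x_i,f\odot w)-m(x_i)\big)^2\ge\frac12\min_{i\ne j}\big(m(x_i)-m(x_j)\big)^2 .$$

Taking independent copies $X_1,\dots,X_K$ of $X$ as the inputs gives

$$K\big(D(w)-R_*\big)\ge\frac{1-o(1)}2\,\mathbb E\min_{i\ne j}\big(m(X_i)-m(X_j)\big)^2 .$$

The expectation is positive because the law of $m(X)$ has infinite support. ∎

**Proof of Theorem 8.** Call an iteration *crossing* if $E$ holds for its filters. Other iterations make no update. For modified dropout this holds by definition. In a clipped network, a nonzero gradient at a retained edge requires a nonzero activation at its tail and a retained path from its head to the output. A nonzero activation in turn requires a retained path from the input. Part 1 now follows from a union bound.

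We prove part 2 in four steps.

*Step 1: an ideal recursion.* Choose cells with $R_P\le R_*+\varepsilon/3$. Let $a_0\in(0,1)$, and start from $z=0\in\mathbb R^K$. At each crossing iteration with $X_t\in P_k$, replace $z_k$ by $(1-a_0)z_k+a_0Y_t$.

After $T=\lceil\tau/\theta\rceil$ iterations, $z_k$ has received $N_k\sim\mathrm{Bin}(T,\theta\pi_k)$ updates. Separating bias and variance gives

$$\mathbb E\big[(z_k-m_k)^2\mid N_k\big]\le(1-a_0)^{N_k}m_k^2+a_0\operatorname{Var}(Y\mid X\in P_k).$$

Consequently,

$$\mathbb E\sum_k\pi_k(z_k-m_k)^2\le\big(e^{-a_0\tau\min_k\pi_k}+a_0\big)R_0 .$$

Choose $a_0$, and then $\tau$, so that this is at most $\varepsilon^2/9$. By Markov's inequality, with probability at least $1-\varepsilon/3$,

$$\sum_k\pi_k(z_k-m_k)^2\le\varepsilon/3.\tag{8}$$

*Step 2: the initialisation.* The expected number of crossing iterations is at most $\tau+1$. Choose constants $N_0,y_0\ge1$ such that, with probability at least $1-\varepsilon/6$, there are at most $N_0$ of them and their labels have modulus at most $y_0$. Put $F_{\max}=4N_0y_0/q$, and choose boxes such that

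$$(\tau+1)\,\mathbb P(X\notin Q)\le\varepsilon/6,\qquad\mathbb E\big[(F_{\max}+|Y|)^2;X\notin Q\big]\le\varepsilon/6 .$$

Let $w_0$ consist of the encoder, the summing channel and the decoder, with zero output weights. Take $r=2$ for clipped networks, and an even $r\ge N_0+4$ for ReLU networks. Set $L_0=\max(12,r+8)$ and $\alpha=a_0K/(2q^2W)$.

By Lemmas 9, 11 and 12, the following hold together with probability at least $1-2\varepsilon/3-o(1)$:

- the bound (8) and the bounds $N_0$ and $y_0$;
- at each crossing iteration, $X_t$ lies in some $Q_k$;
- at each crossing iteration, the event of Lemma 11(2) occurs, and the *initial* network delivers $k$ on $(X_t,f_t)$.

We work on this event. Steps 3 and 4 form a joint induction over the at most $N_0$ crossing iterations. The induction maintains that the output weights are $O(1/W)$ and the residuals are $O(1)$. Unused neurons stay unused, because their activations and outgoing weights vanish.

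*Step 3: the features persist.* In a clipped network, Lemma 11(3) gives $\sigma'=0$ throughout layer $L$. Hence no hidden parameter changes.

For a ReLU network, we claim that after $i\le N_0$ crossing iterations:

- the parameters of layers $1,\dots,L-i$ are unchanged;
- every other hidden parameter has changed by $O(W^{-2})$.

Assume this for some $i$. Only negation layers have changed, their weights are $O(1/W)$, and the activations in layer $L'+2$ are bounded. So, for all inputs and filters, the hidden pre-activations differ from those of the initial network by $O(1/W)$. The same holds for the prediction network. In particular, the signs in Lemma 11(3) are preserved.

Let $i<N_0$, and consider the next crossing iteration. Layer $L-i$ is an unchanged negation layer. Each active neuron of layer $L-i-1$ therefore feeds only inactive neurons. The backpropagated derivative vanishes at the pre-activations of layer $L-i-1$, so layers $1,\dots,L-i-1$ do not change.

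In the boundedly many later hidden layers, the derivative of $F$ with respect to any pre-activation is $O(1/W)$. This follows by backward induction, because all weights involved are $O(1/W)$. Since $\alpha=O(1/W)$, and the activations and the residual are bounded, each hidden parameter changes by $O(W^{-2})$. This proves the claim.

In both classes, at a crossing iteration with $X_t\in Q_k$, layer $L$ therefore equals $1+O(1/W)$ on $\mathsf O_k$ and zero elsewhere.

*Step 4: the output layer follows the ideal recursion.* Let $\omega_j$ be the output weights, and put $\hat z_k=q\sum_{j\in\mathsf O_k}\omega_j$. Since $\omega_j=O(1/W)$, Chebyshev's inequality gives

$$\sum_{j\in\mathsf O_k}f_j^{L+1}\omega_j=\hat z_k+o(1)\quad\text{w.h.p.}$$

Given the past, this is an outer event. By Lemma 9 it holds at all crossing iterations, up to a further exceptional probability $o(1)$.

At a crossing iteration with $X_t\in Q_k$, the output is thus $F=\hat z_k+o(1)$. Among the $\hat z_j$, only $\hat z_k$ changes, and its increment is

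$$-2\alpha q(F-Y_t)\sum_{j\in\mathsf O_k}f_j^{L+1}y_j^L=-a_0(\hat z_k-Y_t)+o(1).$$

It follows that $\hat z=z+o(1)$ throughout. Since $|z_k|\le y_0$, the residual is at most $3y_0$ in modulus. Each output weight therefore changes by $O(1/W)$, which closes the induction.

Moreover, $q\sum_j|\omega_j|$ grows by at most $(3+o(1))y_0/q$ per crossing iteration. The final prediction network is therefore bounded by $F_{\max}$ everywhere. By Lemmas 11 and 12 and Step 3, it equals $z_k+o(1)$ on $Q_k$. With (8), we obtain

$$R(w_T)\le R_P+\sum_k\pi_k(z_k-m_k)^2+\frac\varepsilon6+o(1)\le R_*+\frac{5\varepsilon}6+o(1).$$

This proves part 2.

For part 3, use the restoring channel, so that $w_0$ is $B$-bounded. By Corollary 6, $\theta\to1$. Lemma 13 therefore also holds conditionally on $E$, and replaces Lemma 12 in the argument above. For large $W$ we have $T\le2\tau+1$. Finally, w.h.p. all $T$ iterations are crossing, in which case modified and unmodified dropout SGD coincide. ∎
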